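# A Short Proof of the Uniform Bounds for CALF-Wrapper

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learned controller can be given a goal-reaching guarantee by letting it override a reliable fallback controller only a limited number of times. CALF-Wrapper is a switching rule of this kind. Malaniya, Bolychev, and Osinenko bounded its expected distance from the goal set, its hitting time, and its settling time when the fallback controller converges in mean at a uniform rate. This article gives a shorter proof of their theorem. The distance from the goal set is replaced by zero as soon as the learned controller intervenes. Each of the three quantities is then controlled by a single term in a sum of such killed distances, and the theorem follows by taking expectations. No auxiliary trajectories are needed, and the settling bound becomes a corollary of the hitting bound. The assumptions are unchanged, and two of the three bounds improve.

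## 1 Introduction

A policy trained by reinforcement learning may earn a high reward and still fail to bring the system to a required goal set. A conventional controller often has the opposite profile: it is provably reliable but inefficient. These two are called the *base policy* and the *fallback policy*. CALF-Wrapper [1] chooses between them at every step, using a learned critic and a random acceptance test.

The main quantitative guarantee for this rule is [1, Theorem 2]. It assumes that the fallback policy reduces the *expected* distance from the goal set at a uniform rate. Individual fallback runs may therefore behave badly, and the wrapper may interrupt exactly those runs that behave well. The proof in [1] handles this dependence through six lemmas, a family of auxiliary fallback trajectories, and a separate summation over all interruptions for each of three claims.

*The purpose of this article is to obtain the whole theorem from one conditional-expectation inequality and three inequalities that hold along the trajectory.*

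### 1.1 Related Work

The proof in [1] appears to be the only earlier proof of the theorem. The first version of the wrapper [2] and its training-time variant [3] assume a high-probability bound on the entire fallback trajectory, so their uniform results do not cover the present assumption. Limiting the interventions through a critic goes back to the Critic as Lyapunov Function (CALF) method [4].

Several ingredients below come from this line of work, and all are proved here in full.

- **Location and number of restarts.** Lemma 1 condenses [1, Lemmas 1–3], whose ideas already occur in [2].
- **Long fallback runs.** The counting step for the hitting time is a pathwise form of [1, Lemma 4]. A similar random horizon appears in [2].
- **Decomposition and exit estimate.** Splitting at the latest base action is used in [1] for the expected distance. Summing over possible exit times is used in [1, Lemma 6] for the pure fallback process.

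Outside reinforcement learning, Craiu et al. [5, Lemma 8] combine a last-return decomposition with a killed process to control adversarially modified Markov chains. Deducing convergence from recurrence and stability is also a familiar idea in stochastic control; see [6] for background.

The contribution here is an argument that needs much less machinery to connect these ingredients. Table 1 lists what is removed.

**Table 1.** The two proofs of the uniform bounds.

| Aspect | Proof in [1] | Present proof |
|---|---|---|
| Lemmas | Six | Two |
| Trajectories | The wrapped one, coupled to a fallback trajectory after each base action | Only the wrapped one |
| Expected distance | Two cases, according to the current policy | One sum |
| Hitting time | A union of failure events for the auxiliary trajectories | One sum and Markov's inequality |
| Settling time | A second union, of compound failure events, over all base actions | Deduced from the hitting bound, without considering base actions again |
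| Almost-sure settling | Three parameters chosen in succession | One limit |

### 1.2 Key Contributions

- A self-contained proof of every claim of [1, Theorem 2]. Its probabilistic tools are conditioning at deterministic times and Markov's inequality.
- Two improvements that require no additional argument. An additive term disappears from the distance bound, and the exit term in the settling bound loses a multiplicative factor.
- Derivations of the other two theorems of [1] from the same ingredients, given in Appendix B.

## 2 Problem Statement

This section recalls the setting of [1]. Rewards play no role in the bounds and are omitted. All sets, functions, and kernels are assumed measurable.

### 2.1 Markov Decision Process and Policies

The state space $\mathbb S$ is a finite-dimensional normed space, and the action space $\mathbb A$ is compact. Given a state $s$ and an action $a$, the next state $S'$ is drawn from a kernel $p(\cdot\mid s,a)$. There is an upper semicontinuous function $\bar p:\mathbb S\times\mathbb A\to[0,\infty)$ with $\|S'\|\le\bar p(s,a)$ almost surely.

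The base policy $\pi_b$ and the fallback policy $\pi_f$ are stationary and may be randomized. Under $\pi_f$ alone, the state is a Markov chain $(X_k)$. Its law from $X_0=s$ is denoted by $\mathbb P^f_s$ and its transition operator by $Q$, so that $Q^kg(s)=\mathbb E^f_s[g(X_k)]$ for $g\ge0$.

### 2.2 Goal Set and Goal-Reaching Property

The goal set $\mathbb G\subset\mathbb S$ is compact and contains $0$. Write $d_{\mathbb G}(s)$ for the distance from $s$ to $\mathbb G$, and note that $d_{\mathbb G}(s)\le\|s\|$.

**Definition 1 (Class $\mathcal{KL}$).** A continuous function $\beta:[0,\infty)^2\to[0,\infty)$ belongs to $\mathcal{KL}$ if each $\beta(\cdot,t)$ is strictly increasing and vanishes at $0$, and each $\beta(r,\cdot)$ is nonincreasing with limit $0$.

**Definition 2 (Uniform $L^1$ goal-reaching property).** The fallback policy has this property with rate $\beta\in\mathcal{KL}$ if

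$$
Q^kd_{\mathbb G}(s)\le\beta(d_{\mathbb G}(s),k)\qquad\text{for all }s\in\mathbb S\text{ and integers }k\ge0.\tag{1}
$$

### 2.3 Action Selection Mechanism

The wrapper is specified by a critic $\hat v:\mathbb S\to\mathbb R$, a threshold $\nu>0$, a set $\mathbb S(\pi_f)\subseteq\mathbb S$ reserved for the fallback policy, and acceptance probabilities

$$
0\le\rho_n(s)\le\bar\rho_n\le1,\qquad \sum_{n\ge0}\bar\rho_n<\infty .
$$

It starts from $S_0=s_0$ with reference value $v_0^\dagger=\hat v(s_0)$. Step $n$ proceeds as follows.

1. Draw $U_n$ uniformly from $[0,1]$, independently of the past.
2. Select $\pi_b$ if $S_n\notin\mathbb S(\pi_f)$ and either $\hat v(S_n)\ge v_n^\dagger+\nu$ (the *critic condition*) or $U_n<\rho_n(S_n)$. In all other cases select $\pi_f$.
3. Put $v_{n+1}^\dagger=\hat v(S_n)$ if $\pi_b$ was selected and the critic condition holds. In all other cases put $v_{n+1}^\dagger=v_n^\dagger$.
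4. Draw $A_n$ from the selected policy and $S_{n+1}$ from $p(\cdot\mid S_n,A_n)$.

Let $\mathcal F_n$ be the history up to and including $S_n$, before $U_n$ is drawn, and put $D_n:=d_{\mathbb G}(S_n)$.

## 3 Proposed Approach

### 3.1 Restarts and Killed Distances

A *restart* is either time zero or the time just after a base action. The set of restarts and its size are

$$
\mathcal R:=\{0\}\cup\{n+1:\pi_b\text{ is selected at time }n\},\qquad M:=|\mathcal R|.
$$

Let $F_{n,k}$ be the event that $\pi_f$ is selected at all times $n,\dots,n+k-1$. For $k=0$ this event is certain. Observe that $\{n\in\mathcal R\}\in\mathcal F_n$ and $F_{n,k}\in\mathcal F_{n+k}$. The *killed distance* is

$$
Y_{n,k}:=D_{n+k}\,\mathbf 1_{F_{n,k}}.\tag{2}
$$

### 3.2 Intuition Behind the Proof

It is tempting to apply (1) from the last restart. This is invalid, because whether a restart is the last one depends on the future. Killing avoids the difficulty. Replacing a nonnegative quantity by zero can only lower its mean, so $Y_{n,k}$ obeys (1) conditionally on $\mathcal F_n$, whatever rule triggers the interruptions.

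Each claim then concerns a single killed distance:

- The current distance is the killed distance from the latest restart.
- The first run of $\ell$ fallback actions ends by time $\ell M$, and the distance at its end is a killed distance from a restart.
- A first exit from a neighborhood reserved for the fallback policy produces a large killed distance from the time of entry.

The relevant index is random, so the term is bounded by the sum over all candidate indices.

## 4 Uniform Bounds Under the $L^1$ Goal-Reaching Property

Fix $d^\circ>0$ and an initial state with $d_{\mathbb G}(s_0)\le d^\circ$. The following quantities are those of [1], with the argument $d^\circ$ suppressed:

$$
\begin{aligned}
v_{\min}&:=\min\{\hat v(s):d_{\mathbb G}(s)\le d^\circ\},
&\mathbb V&:=\{s:\hat v(s)\ge v_{\min}\},\\
v_{\max}&:=\max_{\mathbb V}\hat v,
&\tau&:=\max\Bigl\{1,\Bigl\lfloor\frac{v_{\max}-v_{\min}}{\nu}\Bigr\rfloor\Bigr\},\\
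\delta&:=\max\Bigl\{d^\circ,\ \sup_{\mathbb V\times\mathbb A}\bar p,\ \sup_{\mathbb V}d_{\mathbb G}\Bigr\},
&C&:=1+\tau+\sum_{n\ge0}\bar\rho_n,\\
\mathcal P(t)&:=\prod_{n\ge t}(1-\bar\rho_n),
&H(t,\ell)&:=(\tau+t+1)\ell .
\end{aligned}
$$

**Definition 3 (Hitting and settling times).** For $r>0$, with $\inf\varnothing=\infty$, let

$$
T_{\rm hit}(r):=\inf\{n:D_n\le r\},\qquad
T_{\rm set}(r):=\inf\{n:D_j\le r\text{ for all }j\ge n\}.
$$

Three assumptions are needed for all claims.

- $(\mathrm A_1)$ If $\hat v(s)<\hat v(s_0)$, then $\rho_n(s)=0$ for all $n$.
- $(\mathrm A_2)$ The critic is continuous and $\mathbb V$ is bounded.
- $(\mathrm A_3)$ Inequality (1) holds with some $\beta\in\mathcal{KL}$.

The settling claim, for a given radius $d^*>0$, needs two more.

- $(\mathrm A_4)$ Every state with $d_{\mathbb G}(s)\le d^*$ lies in $\mathbb S(\pi_f)$.
- $(\mathrm A_5)$ $\sum_{k\ge0}\beta(d^*,k)<\infty$.

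**Theorem 1 (Uniform bounds).** *Assume $(\mathrm A_1)$–$(\mathrm A_3)$, and let $t\ge0$ and $\ell\ge1$ be integers.*

$(\mathrm C_1)$ *For all integers $T\ge0$ and all $L>0$,*

$$
\sup_{n\ge0}\mathbb E[D_n]\le C\beta(\delta,0),\qquad
\mathbb P\Bigl[\max_{0\le n\le T}D_n>L\Bigr]\le(T+1)\frac{C\beta(\delta,0)}{L}.\tag{3}
$$

$(\mathrm C_2)$ *For every $r>0$, the time $T_{\rm hit}(r)$ is almost surely finite, and*

$$
\mathbb P[T_{\rm hit}(r)\le H(t,\ell)]\ge\mathcal P(t)-\frac{C\beta(\delta,\ell)}{r}.\tag{4}
$$

$(\mathrm C_3)$ *If $(\mathrm A_4)$ and $(\mathrm A_5)$ hold as well, then $T_{\rm set}(d^*)$ is almost surely finite, and for every $r\in(0,d^*]$,*

$$
\mathbb P[T_{\rm set}(d^*)\le H(t,\ell)]\ge\mathcal P(t)-\frac{C\beta(\delta,\ell)}{r}-\frac1{d^*}\sum_{k\ge1}\beta(r,k).\tag{5}
$$

*Proof.* The complete argument is in Appendix A. ∎

**Remark 1 (Relation to the original statement).** Theorem 1 implies every claim of [1, Theorem 2]. There, (3) appears with $\delta+C\beta(\delta,0)$ in place of $C\beta(\delta,0)$, and (4) is the same. In (5), the last sum there starts at $k=0$ and is multiplied by $C\ge2$.

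### 4.1 Discussion of the Factor $C$

The factor $C$ in (3) comes from summing over restarts. The following example shows that it is essentially unavoidable.

Fix an integer $m\ge1$ and $q\in(0,1)$. Take $\mathbb S=\mathbb R$, $\mathbb G=\{0\}$, $s_0=0$, $d^\circ=1/2$, $\hat v(s)=-|s|$, $\nu=1$, and $\mathbb S(\pi_f)=\varnothing$. There are two actions. The base action leads to $1$. The fallback action moves $1$ to $1/q$ with probability $q$, keeps $1/q$ in place with probability $1-q$, and leads to $0$ in all other cases. Let $\bar\rho_n=1$ for $n=0,2,\dots,2m-2$ and $\bar\rho_n=0$ otherwise, and put $\rho_n(s)=\bar\rho_n\mathbf 1\{s=0\}$.

One may take $\bar p=1$ for $|s|<1$ and $\bar p=1/q$ elsewhere. Then $(\mathrm A_1)$–$(\mathrm A_3)$ hold with $\beta(r,t)=r(1-q)^{t-1}$, and $\delta=1$, $C=m+2$. For each of the $m$ attempts, the probability that it is the first to reach $1/q$ and that the state stays there through time $2m$ is at least $q(1-q)^{2m}$. Hence

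$$
\frac{\mathbb E[D_{2m}]}{\beta(\delta,0)}\ge m(1-q)^{2m+1}\longrightarrow C-2\qquad\text{as }q\downarrow0 .
$$

## 5 Conclusion, Limitations, and Future Work

### 5.1 Conclusion

The fallback estimate survives arbitrary interruptions once the distance is killed at the first interruption. Summing it over restarts gives the distance and hitting bounds. Summing it after the first entry into a small neighborhood converts the hitting bound into the settling bound.

### 5.2 Limitations

The simplification concerns the uniform bounds. The proof of the qualitative result [1, Theorem 1] is already short, and Appendix B strengthens its conclusion without shortening it. The constants still involve global extrema of the critic and may be conservative.

### 5.3 Future Work

The example in Section 4.1 addresses only the expected distance. The best constants in (4) and (5) are not determined here.

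## Appendix A. Proof of Theorem 1

**Lemma 1 (Restarts).** *Under $(\mathrm A_1)$ and $(\mathrm A_2)$, the constants $\tau,\delta,C$ are finite, and almost surely $D_n\le\delta$ for all $n\in\mathcal R$. Moreover,*

$$
\sum_{n\ge0}\mathbb P[n\in\mathcal R]=\mathbb E[M]\le C,\qquad
\mathbb P[M\le\tau+t+1]\ge\mathcal P(t).\tag{6}
$$

*Proof.* The sets $\{d_{\mathbb G}\le d^\circ\}$, $\mathbb V$, and $\mathbb A$ are compact. Continuity of $\hat v$ and upper semicontinuity of $\bar p$ make the constants finite.

The reference value never decreases. If $\pi_b$ is selected at time $n$, the critic condition or $(\mathrm A_1)$ therefore gives $\hat v(S_n)\ge\hat v(s_0)\ge v_{\min}$. Thus $S_n\in\mathbb V$, and almost surely

$$
D_{n+1}\le\|S_{n+1}\|\le\bar p(S_n,A_n)\le\delta .
$$

Also $D_0\le d^\circ\le\delta$.

A base selection that meets the critic condition raises the reference value by at least $\nu$ within $[v_{\min},v_{\max}]$. Any other base selection requires $U_n<\bar\rho_n$. Hence

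$$
M\le1+\tau+\sum_{n\ge0}\mathbf 1\{U_n<\bar\rho_n\}.\tag{7}
$$

The right side has mean $C$. By independence, its terms with $n\ge t$ all vanish with probability $\mathcal P(t)$. ∎

**Lemma 2 (Killing preserves the fallback estimate).** *For all $n,k\ge0$ and $g:\mathbb S\to[0,\infty]$,*

$$
\mathbb E\bigl[g(S_{n+k})\mathbf 1_{F_{n,k}}\mid\mathcal F_n\bigr]\le Q^kg(S_n).\tag{8}
$$

*Consequently, under $(\mathrm A_3)$, if $E\in\mathcal F_n$ and $D_n\le r$ almost surely on $E$, then*

$$
\mathbb E[\mathbf 1_E\,Y_{n,k}]\le\mathbb P[E]\,\beta(r,k).\tag{9}
$$

*Proof.* The selection at time $j$ is determined by $\mathcal F_j$ and $U_j$, so

$$
\mathbb E\bigl[g(S_{j+1})\mathbf 1_{F_{j,1}}\mid\mathcal F_j,U_j\bigr]=\mathbf 1_{F_{j,1}}Qg(S_j)\le Qg(S_j).\tag{10}
$$

Inequality (8) is trivial for $k=0$. To pass from $k$ to $k+1$, write $F_{n,k+1}=F_{n,k}\cap F_{n+k,1}$, use (10) at $j=n+k$, and apply the induction hypothesis to $Qg$. For (9), take $g=d_{\mathbb G}$, use (1), and integrate over $E$. ∎

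*Proof of Theorem 1.* By Lemma 1, $M$ is almost surely finite, and (9) applies to $E=\{n\in\mathcal R\}$ with $r=\delta$.

*Claim $(\mathrm C_1)$.* If $n$ is the latest restart not exceeding $j$, then $D_j=Y_{n,j-n}$. Therefore

$$
D_j\le\sum_{n=0}^{j}\mathbf 1\{n\in\mathcal R\}\,Y_{n,j-n}.\tag{11}
$$

By (9) and (6),

$$
\mathbb E[D_j]\le\sum_{n=0}^j\mathbb P[n\in\mathcal R]\,\beta(\delta,j-n)\le C\beta(\delta,0).
$$

Markov's inequality for $D_0+\dots+D_T$ gives the second part of (3).

*Claim $(\mathrm C_2)$.* Let $n$ be the first restart for which $F_{n,\ell}$ occurs. It exists because the final restart qualifies. Each earlier restart is followed by another within $\ell$ steps, so $n+\ell\le\ell M$. Since $D_{n+\ell}=Y_{n,\ell}$,

$$
\min_{0\le j\le\ell M}D_j\le\sum_{n\ge0}\mathbf 1\{n\in\mathcal R\}\,Y_{n,\ell}.\tag{12}
$$

By (9) and (6), the right side has mean at most $C\beta(\delta,\ell)$. Markov's inequality gives

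$$
\mathbb P[T_{\rm hit}(r)>\ell M]\le\frac{C\beta(\delta,\ell)}{r}.
$$

By (6), $\ell M\le H(t,\ell)$ with probability at least $\mathcal P(t)$, which proves (4). Since $M<\infty$ almost surely, letting $\ell\to\infty$ gives $\mathbb P[T_{\rm hit}(r)=\infty]=0$.

*Claim $(\mathrm C_3)$.* Put $\sigma:=T_{\rm hit}(r)$, and suppose that $\sigma=n<T_{\rm set}(d^*)$. Since $D_n\le r\le d^*$, there is a first $k\ge1$ with $D_{n+k}>d^*$. Assumption $(\mathrm A_4)$ forces $\pi_f$ at times $n,\dots,n+k-1$, so $Y_{n,k}>d^*$. Therefore

$$
d^*\,\mathbf 1\{T_{\rm set}(d^*)>\sigma\}\le\sum_{n\ge0}\sum_{k\ge1}\mathbf 1\{\sigma=n\}\,Y_{n,k}.\tag{13}
$$

Apply (9) to the disjoint events $\{\sigma=n\}\in\mathcal F_n$ to obtain

$$
\mathbb P[T_{\rm set}(d^*)>\sigma]\le\frac1{d^*}\sum_{k\ge1}\beta(r,k).
$$

Subtracting this from (4) proves (5). Since $\sigma$ is almost surely finite, the same expression bounds $\mathbb P[T_{\rm set}(d^*)=\infty]$. It tends to $0$ as $r\downarrow0$, by $(\mathrm A_5)$ and dominated convergence. ∎

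## Appendix B. Goal-Reaching Property and Uniform Almost-Sure Bounds

This appendix recovers the other two theorems of [1]. It is not used in the proof of Theorem 1.

### B.1 Goal-Reaching Property

In [1, Theorem 1], the conclusion below is stated with probability at least $1-\varepsilon$. The improvement is a standard application of Lévy's zero–one law [7, §14.2]: for a filtration $(\mathcal G_k)$ and an event $B\in\sigma(\bigcup_k\mathcal G_k)$, one has $\mathbb P[B\mid\mathcal G_k]\to\mathbf 1_B$ almost surely.

**Theorem 2.** *Suppose that $\sup\hat v<\infty$ and that, for some $\varepsilon\in[0,1)$, $\mathbb P^f_s[d_{\mathbb G}(X_k)\to0]\ge1-\varepsilon$ for every $s$. Then $D_n\to0$ almost surely, from every initial state.*

*Proof.* Let $B$ be the set of state sequences along which $d_{\mathbb G}$ does not tend to $0$. It is shift invariant, so

$$
\mathbb P^f_s[B\mid X_0,\dots,X_k]=\mathbb P^f_{X_k}[B]\le\varepsilon<1 .
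$$

Lévy's law gives $\mathbb P^f_s[B]=0$ for every $s$.

Put $F_{n,\infty}:=\bigcap_kF_{n,k}$. Every measurable set $E$ of sequences satisfies

$$
\mathbb P\bigl[\{(S_{n+j})_{j\ge0}\in E\}\cap F_{n,\infty}\bigr]\le\mathbb E\bigl[\mathbb P^f_{S_n}[E]\bigr].\tag{14}
$$

Indeed, if $E$ depends only on coordinates $0,\dots,k$, enlarge $F_{n,\infty}$ to $F_{n,k}$ and apply (10) $k$ times, holding the earlier coordinates fixed. Such sets form an algebra, and (14) is preserved by increasing and decreasing limits of sets. The monotone class theorem extends it to the generated $\sigma$-algebra.

The count (7) holds with $(\sup\hat v-\hat v(s_0))/\nu$ in place of $\tau$, without $(\mathrm A_1)$ or $(\mathrm A_2)$. Thus $M$ is almost surely finite, and some $F_{n,\infty}$ occurs. Take $E=B$ in (14) and sum over $n$. ∎

### B.2 Uniform Almost-Sure Bounds

**Theorem 3.** *Assume $(\mathrm A_1)$, $(\mathrm A_2)$, and $d_{\mathbb G}(s_0)\le d^\circ$. Suppose that some $\beta\in\mathcal{KL}$ satisfies*

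$$
\mathbb P^f_s\bigl[d_{\mathbb G}(X_k)\le\beta(d_{\mathbb G}(s),k)\text{ for all }k\bigr]=1\qquad\text{for every }s.
$$

*Let $r>0$ and an integer $\ell\ge1$ satisfy $\beta(\delta,\ell)\le r$. Then, almost surely,*

$$
\sup_nD_n\le\beta(\delta,0),\qquad T_{\rm hit}(r)\le\ell M .
$$

*If also $(\mathrm A_4)$ holds and $\max\{r,\beta(r,0)\}\le d^*$, then $T_{\rm set}(d^*)\le T_{\rm hit}(r)$ almost surely.*

*Proof.* For $u\in\{\delta,r\}$, apply (8) to $g=\mathbf 1\{d_{\mathbb G}>\beta(u,k)\}$. Since $Q^kg=0$ on $\{d_{\mathbb G}\le u\}$, almost surely $Y_{n,k}\le\beta(u,k)$ for all $n,k$ with $D_n\le u$.

The left sides of (11) and (12) were each bounded by a single term on the right. Taking $u=\delta$ gives the first two assertions. The event in (13) requires a term $Y_{n,k}>d^*$ with $D_n\le r$, which the case $u=r$ excludes. ∎

For a given $d^*$, suitable $r$ and $\ell$ exist by Definition 1. By (6), the times bounded in Theorem 3 are almost surely finite and are at most $H(t,\ell)$ with probability at least $\mathcal P(t)$. The integer $\ell$ constructed in [1] satisfies $\beta(\delta,\ell)\le r$, so all claims of [1, Theorem 3] follow.
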